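# Separating Dependent Subspaces via Tangent Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

*Conic subspace clustering (CSC)* links two samples when a ray test, with a parameter $\beta$, succeeds in a tangent cone to the data hull. Each new sample enlarges these cones and can create false positives. This paper asks when the subspaces alone rule out false positives, however many samples are drawn, and finds four sharp thresholds for $k$ subspaces of dimension $d$ in $\mathbb R^n$. If $\beta$ may depend on random samples, then $n\ge 2d$ is necessary, and the largest number of subspaces that fit in $\mathbb R^{2d}$ is $\rho(d)+2$, where $\rho$ is the Radon–Hurwitz number. If one $\beta$ must serve all datasets, the critical ratio $n/d$ is $3$. For random subspaces the critical ratio is $4-1/(k-2)$, and above it we compute the limit of the best $\beta$. From $n/d=4+2\sqrt2$ on, every fixed $\beta>1$ works for exponentially many random subspaces, as it does for independent ones. The main tool is a limit theorem showing that the unit spheres of random subspaces realize the same Gram matrices as spherical caps with orthogonal axes. It also gives the exact threshold for uniform block-sparse recovery with random orthonormal blocks.

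## 1 Introduction

Many datasets are well described by a union of low-dimensional subspaces. *Subspace clustering* recovers this structure, usually by deciding for each pair of samples whether they share a subspace and then clustering the resulting graph. The first property one asks of such a rule is that it produce no *false positives*, that is, no links between different subspaces.

Formally, let $S_1,\dots,S_k\subset\mathbb R^n$ be distinct subspaces of dimension $d\ge2$, with orthogonal projections $P_l$ and *rings* $\mathcal R_l=S_l\cap\mathcal S^{n-1}$. A *dataset* is a finite set $X=-X$ of points on the rings, each labeled by the ring it was drawn from. The labels are hidden from the algorithm. The tangent cone at $x\in X$ is
$$\mathcal W_N(x)=\Big\{\sum_{z\in X}\lambda_z(z-x):\ \lambda_z\ge0\Big\}.$$
Conic subspace clustering, introduced by Jalali and Willett [14], fixes $\beta>1$, chooses the sign of a second sample $x'$ so that $\langle x,x'\rangle\le0$, and declares the pair positive when
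$$\beta x'-x\in\mathcal W_N(x).\tag{1}$$

For *independent* subspaces, whose sum is direct, [14, Lemma 13] shows that (1) has no false positives for any $\beta>1$. This requires $n\ge kd$. For dependent subspaces, [14] gives a sample-dependent condition for some $\beta$ to work, verifies it explicitly only when $n>kd$, and observes that it deteriorates as samples are added. Sparse subspace clustering is in a similar position: it is correct for independent subspaces, while its other guarantees involve the samples, through an inradius or a sampling model [9, 17]. We ask whether the deterioration ever stops:

> *How much ambient dimension do $k$ subspaces need for their tangent cones to keep them apart, no matter how much data is collected?*

The question has a uniform and an almost sure version. We call $\beta>1$ *safe* if no dataset produces a false positive, and write $\beta_\star\in[1,\infty]$ for the infimum of the safe values. Since $-x\in\mathcal W_N(x)$, the test is monotone in $\beta$, so every $\beta>\beta_\star$ is safe. We call the arrangement *separable* if, for any numbers of independent uniform samples from the rings (together with their negatives), almost surely some $\beta$ produces no false positive. An arrangement with $\beta_\star<\infty$ is separable.

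### 1.1 Our contributions

We show that the required ratio $n/d$ stays bounded as $k$ grows, and determine it in four settings. Each entry below is a limit as $d\to\infty$, and comes with both a guarantee and a converse.

| Subspaces | Requirement | Critical $n/d$ |
|---|---|---|
| best possible, any $k\ge3$ | separable | $2$ |
| best possible, any $k\ge3$ | $\beta_\star<\infty$ | $3$ |
| random, $k\to\infty$ | separable, or $\beta_\star<\infty$ | $4$ |
| random, $k\to\infty$ | $\beta_\star\to1$ | $4+2\sqrt2$ |

The first two rows are treated in Section 3 and the last two in Section 5, where we find the limit of $\beta_\star$ for every $k$. For many random subspaces and $n/d\to\kappa>4$, this limit is
$$\max\Big\{1,\ \frac{\kappa}{(\kappa-4)\sqrt{\kappa-1}}\Big\}.$$
Together with Proposition 2, this gives an explicit nonempty range of $\beta$ for densely sampled dependent subspaces. The existence of a working range was left open in [14].

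The random results rest on a description of all Gram matrices that can be formed by taking one unit vector from each subspace (Section 4). In Section 6 we apply it to block-sparse recovery and obtain a threshold strictly below the one for Gaussian matrices [18, 19]. All proofs are in the Appendix.

## 2 From Tangent Cones to Linear Relations: Intuition and Criteria

Condition (1) says that the segment from $x$ to $\beta x'$ starts inside the data hull:
$$(1-t)x+t\beta x'\in\operatorname{conv}(X)\quad\text{for some }t\in(0,1).\tag{2}$$
If $x$ and $x'$ have different labels, such a point has two decompositions along the subspaces. Their difference is a *relation*, meaning a tuple $w=(w_1,\dots,w_k)$ with $w_l\in S_l$ and $\sum_l w_l=0$. False positives are therefore governed by how unbalanced a relation can be. The following criteria are weighted versions of the block null space property [20].

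**Proposition 1** (Deterministic criteria). *Let $i\ne j$ range over all ordered pairs of labels.*

*(a) The value $\beta>1$ is safe if every nonzero relation satisfies*
$$\|w_i\|+\beta^{-1}\|w_j\|<\sum_{l\ne i,j}\|w_l\|.\tag{3}$$
*It is not safe if (3) fails for a relation with $\langle w_i,w_j\rangle<0$.*

*(b) The arrangement is separable if and only if every relation satisfies*
$$\|w_i\|\le\sum_{l\ne i,j}\|w_l\|.\tag{4}$$

*(c) We have $\beta_\star<\infty$ if and only if (4) is strict for every nonzero relation.*

Avoiding false positives is useful only if true positives survive. For example, thresholding $|\langle x,x'\rangle|$ above $\max_{i\ne j}\|P_iP_j\|$ is always safe, but it never links two well-separated points of one subspace. CSC eventually links all of them.

**Proposition 2** (Ideal affinity matrix). *Suppose that, for each $l$, the convex hull of the samples from $S_l$ contains the centered ball of radius $r<1$ in $S_l$. If $\beta_\star<\beta\le r/\sqrt{1-r^2}$, then CSC declares a pair positive exactly when its labels agree.*

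## 3 Guarantees for Designed Subspaces

The *Radon–Hurwitz number* $\rho(d)$ is the largest dimension of a linear space of real $d\times d$ matrices that are all scalar multiples of orthogonal matrices. If $d$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, then $\rho(d)=8a+2^b$; see [10].

**Theorem 3** (Smallest ambient dimension). *Let $d\ge2$ and $k\ge3$.*

*(a) No arrangement with $n<2d$ is separable. A separable arrangement in $\mathbb R^{2d}$ exists if and only if $k\le\rho(d)+2$.*

*(b) Every arrangement with $n<3d$ has $\beta_\star=\infty$. If $k\le\rho(d)+2$ and $n\ge3d+k$, then the arrangements with $\beta_\star<\infty$ form a nonempty open set.*

*For fixed $k$ and arbitrary $d$, the smallest ambient dimensions for the two properties are consequently $2d+O_k(1)$ and $3d+O_k(1)$.*

Thus CSC can separate eleven subspaces of dimension $16$ in $\mathbb R^{32}$, but only three of dimension $17$ in $\mathbb R^{34}$. The arrangements attaining (a) are the equi-isoclinic families of Lemmens and Seidel [16] and of Fickus, Gomez-Leos and Iverson [10]. In those works equal principal angles are a hypothesis. We assume nothing about angles, and the Radon–Hurwitz equations are forced by the tangent cones.

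## 4 Random Rings and Spherical Caps

We now let the subspaces be independent and uniformly distributed. In this section their dimensions $d_l$ may differ.

A circular cone of half-angle $\alpha$ has statistical dimension about $n\sin^2\alpha$. When tested against *convex* cones, it behaves like a subspace of that dimension [3]. The set of relations that violate (3) is not convex. Still, one direction of the comparison holds for arbitrary sets, by applying Gordon's escape theorem [12] to one subspace at a time. See [2] for a related extension of Gordon's inequality to several matrices.

**Lemma 4** (Replacing rings by caps). *Suppose $n^{-1/2}\le\epsilon\le\frac14\min_l\sqrt{1-d_l/n}$. Let $g_1,\dots,g_k$ be independent uniform unit vectors, and set*
$$\mathcal C_l=\{x\in\mathcal S^{n-1}:\ \langle x,g_l\rangle\ge\sqrt{1-d_l/n}-4\epsilon\}.$$
*Then, for every closed set $\mathcal B\subset(\mathcal S^{n-1})^k$,*
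$$\mathbb P(\mathcal R_1\times\dots\times\mathcal R_k\text{ meets }\mathcal B)\le\mathbb P(\mathcal C_1\times\dots\times\mathcal C_k\text{ meets }\mathcal B)+2ke^{-\epsilon^2n/2}.$$

For conditions that depend only on inner products, the comparison is asymptotically exact. Let $\mathcal G(\alpha_1,\dots,\alpha_k)$ be the set of Gram matrices of unit vectors $\xi_1,\dots,\xi_k\in\mathbb R^{2k}$ that satisfy $\langle\xi_l,e_l\rangle\ge\cos\alpha_l$ for all $l$. Here $e_l$ is the $l$-th standard basis vector.

**Theorem 5** (Joint angles of random subspaces). *Fix $k$ and let $d_l/n\to\sin^2\alpha_l$ with $\alpha_l\in(0,\pi/2)$. The set of Gram matrices of tuples in $\mathcal R_1\times\dots\times\mathcal R_k$ converges in probability, in Hausdorff distance, to $\mathcal G(\alpha_1,\dots,\alpha_k)$.*

For $k=2$ and $\alpha_1+\alpha_2<\pi/2$, this says that the largest cosine between the two subspaces tends to $\sin(\alpha_1+\alpha_2)$, the edge of Wachter's law [22]. For larger $k$ it describes which angles can occur simultaneously.

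The closest general results we know are the norm formulas for free operators of Akemann and Ostrand [1] and Lehner [15], which transfer to random matrices by strong asymptotic freeness [5]. We borrow from that literature the idea of sorting reduced words by their first letter. Our proof needs only ordinary asymptotic freeness [21, 6].

## 5 Guarantees for Random Subspaces

Return to equal dimensions, and suppose that
$$n/d\to\kappa\in(2,\infty),\qquad \sin^2\alpha=1/\kappa,\qquad 0<\alpha<\pi/4.$$
Either $k$ is fixed, or $k\to\infty$ with $\log k=o(n)$. We write $k=\infty$ for the second case, and read expressions in $k$ as their limits.

Fix $2\le s<k$ and weights $a=(a_1,\dots,a_s)\in[0,1]^s$ with $a_1>0$. Define
$$\Phi_k(\alpha;a)=\min_{0\le\phi\le\alpha}\Big[\sum_{j=1}^s\sin^2\!\big(\alpha+\arcsin(a_j\sin\phi)\big)+(k-s)\sin^2(\alpha-\phi)\Big].\tag{5}$$
For $k=\infty$, take $\phi=\alpha$ and omit the last term.

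**Theorem 6** (Sharp threshold for unbalanced relations). *The following hold with probability tending to one.*

*(a) If $\Phi_k(\alpha;a)<1$, then every nonzero relation and all distinct $i_1,\dots,i_s$ satisfy*
$$\sum_{j\le s}a_j\|w_{i_j}\|<\sum_{l\notin\{i_1,\dots,i_s\}}\|w_l\|.$$
*If $\Phi_\infty(\alpha;a)<1$, this holds for up to $e^{cn}$ subspaces, for some $c=c(\alpha,a)>0$.*

*(b) If $\Phi_k(\alpha;a)>1$, then some relation satisfies $\sum_{j\le s}a_j\|w_j\|>\sum_{l>s}\|w_l\|$ and $\langle w_1,w_2\rangle<0$.*

The choice $a=(1,1/\beta)$ answers our question for random subspaces.

**Theorem 7** (The best safe parameter). *Let $3\le k\le\infty$.*

*(a) If $\kappa<4-\frac1{k-2}$, then with probability tending to one the arrangement is not separable.*

*(b) If $\kappa>4-\frac1{k-2}$, then $\beta_\star$ converges in probability to the finite number*
$$\bar\beta_k=\inf\{\beta>1:\ \Phi_k(\alpha;1,1/\beta)<1\}.$$
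*In this range, $\bar\beta_k=1$ if and only if $\sin^2 2\alpha\le\frac{k-1}{2(k-2)}$. Moreover,*
$$\bar\beta_\infty=\max\Big\{1,\frac{\sin\alpha}{\cos3\alpha}\Big\}=\max\Big\{1,\frac{\kappa}{(\kappa-4)\sqrt{\kappa-1}}\Big\}.$$

The probability here is over the subspaces only. In part (b), the samples may be chosen adversarially afterwards, and in any number.

### 5.1 Examples

The following table compares the critical values of $n/d$ in Theorem 7 with what independence requires.

| $k$ | $3$ | $4$ | $5$ | $10$ | $\infty$ |
|---|---|---|---|---|---|
| some $\beta$ is safe | $3$ | $3.5$ | $11/3$ | $3.875$ | $4$ |
| each fixed $\beta>1$ is safe | $3$ | $4$ | $3+\sqrt3$ | $\approx5.91$ | $4+2\sqrt2$ |
| independence | $3$ | $4$ | $5$ | $10$ | $\infty$ |

When $n=5d$, at most five subspaces can be independent. Yet any fixed $\beta>5/2$ is safe for exponentially many random subspaces with high probability, and the constant $5/2$ cannot be lowered.

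At the other extreme, the first experiment of [14] has $n=10$ and $d=k=5$. Since $\rho(5)+2=3$, no arrangement with these parameters is separable. With enough samples, false positives appear there for every $\beta$.

## 6 Block-Sparse Recovery

Given $z=\sum_l v_l$ with $v_l\in S_l$, *group basis pursuit* minimizes $\sum_l\|v'_l\|$ over all decompositions $z=\sum_l v'_l$ with $v'_l\in S_l$. It has *uniform recovery of order $s$* if every $v$ with at most $s$ nonzero terms is the unique minimizer for its sum.

**Corollary 8** (Exact recovery threshold). *In the setting of Section 5, fix $2\le s\le k/2$. The probability of uniform recovery of order $s$ tends to one if*
$$\frac4\kappa\Big(1-\frac1\kappa\Big)<\frac{k-1}{s(k-s)},\tag{6}$$
*and to zero if the reverse strict inequality holds. For $k=\infty$, the threshold is $\kappa=2s+2\sqrt{s(s-1)}$.*

For matrices with i.i.d. Gaussian entries, Stojnic's long-block strong threshold [18, 19] reads $\kappa=4s(1-s/k)$ in our notation. When $k>2s$, this value is less than $k$, and substituting it into (6) gives a strict inequality. Orthonormal blocks therefore need fewer measurements, although the two thresholds agree to leading order for large $s$.

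For $s=2$ and $k=\infty$, the ratio drops from $8$ to about $6.83$. The block coherence condition of [8], which here reads $(2s-1)\sin2\alpha<1$, would require a ratio of about $35$. The bounds for fusion frames in [4] do not have matching constants.

## 7 Discussions and Future Directions

Tangent cones can keep exponentially many dependent subspaces apart with no assumption on the samples, and the obstructions can be located exactly. Our converses concern the test (1), not subspace clustering in general. We also make no claim of sample efficiency: Proposition 2 needs $r>1/\sqrt2$, which takes exponentially many samples in $d$.

**Remaining Questions.** For $2<n/d<4$, large random arrangements fail, while designed ones succeed with a number of subspaces of order $\log d$. We do not know how fast the maximum number grows in this range, or whether it is exponential. The construction in Theorem 3(b) also gives no quantitative bound on $\beta_\star$.

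**Extensions.** Lemma 4 and Theorem 5 allow unequal dimensions and do not refer to CSC. They may be useful for other worst-case questions about random subspaces, such as the stability of (3) when the samples are noisy.

# Appendix

Write $K$ for the convex hull of the rings. It is the unit ball of the following norm on $S_1+\dots+S_k$:
$$\|z\|_K=\min\Big\{\sum_l\|v_l\|:\ z=\sum_l v_l,\ v_l\in S_l\Big\}.$$

## A Details on the Deterministic Criteria

### A.1 Proof of Proposition 1

**(a)** Suppose $x\in\mathcal R_i$ and $x'\in\mathcal R_j$ satisfy (2). Then $(1-t)x+t\beta x'=\sum_l v_l$ with $v_l\in S_l$ and $\sum_l\|v_l\|\le1$. Set
$$w_i=(1-t)x-v_i,\qquad w_j=t\beta x'-v_j,\qquad w_l=-v_l\quad(l\ne i,j).$$
This relation is nonzero, since otherwise $\sum_l\|v_l\|=1-t+t\beta>1$. It violates (3), because
$$\|w_i\|+\beta^{-1}\|w_j\|\ge1-\|v_i\|-\|v_j\|\ge\sum_{l\ne i,j}\|w_l\|.$$

Conversely, suppose (3) fails and $\langle w_i,w_j\rangle<0$. Scale $w$ so that the left side of (3) is $1$. Let $X$ consist of the points $\pm w_l/\|w_l\|$ with $w_l\ne0$. Take $x=w_i/\|w_i\|$, $x'=w_j/\|w_j\|$ and $t=\|w_j\|/\beta$. The point in (2) is then $-\sum_{l\ne i,j}w_l$, which lies in $\operatorname{conv}(X)$.

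**(b)** The cone $\mathcal W_N(x)$ is closed and contains $-x$. Hence a dataset has a false positive for every $\beta$ if and only if $x'\in\mathcal W_N(x)$ for two samples with different labels. Note that this membership forces $\langle x,x'\rangle<0$.

Suppose (4) fails. Then $w_i$ and $w_j$ are nonzero, and scaling gives $\|x+tx'\|_K<1$ for some $x\in\mathcal R_i$, $x'\in\mathcal R_j$ and $t>0$. As all sample sizes grow, the samples become dense in the rings, and $\operatorname{conv}(X)$ eventually contains $\lambda K$ for each $\lambda<1$. So, with probability tending to one, there are samples $\tilde x,\tilde x'$ near $x,x'$ with $\tilde x+t\tilde x'\in\operatorname{conv}(X)$. Then $\tilde x'\in\mathcal W_N(\tilde x)$, and the arrangement is not separable.

Now suppose (4) holds. Let $x\in\mathcal R_i$, $u\in S_j$ and $x+u=\sum_l v_l$. Applying (4) to the resulting relation gives $1-\|v_i\|\le\sum_{l\ne i,j}\|v_l\|$. Thus $\|x+u\|_K\ge1$ for all $u\in S_j$, which is Birkhoff–James orthogonality [13]. By the Hahn–Banach theorem, there is $y\perp S_j$ with $\langle y,x\rangle=1$ and $\|P_ly\|\le1$ for all $l$.

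If a sample $x'\in\mathcal R_j$ lies in $\mathcal W_N(x)$, then $x+tx'$ is a convex combination of samples for some $t>0$. Every sample $z$ with positive weight satisfies $\langle y,z\rangle=1$. Therefore $z=P_ly$, where $l\ne j$ is its label, and likewise $x=P_iy$. We obtain a set $I\not\ni j$ and one sample $z_l$ for each $l\in I$ such that
$$z_l=P_ly\ \text{ for a common }y,\qquad x'\in\operatorname{span}\{z_l:l\in I\}.$$
There are finitely many choices of $I$ and of these samples. For each choice, $x'$ and the $z_l$ are independent and uniform on their rings. The displayed event has probability zero in both possible cases:

- Suppose the subspaces indexed by $I$ have a nonzero relation $w$. The event implies $\sum_{l\in I}\langle z_l,w_l\rangle=\langle y,\sum_l w_l\rangle=0$. This has probability zero because $d\ge2$.
- Suppose their sum is direct. Given the $z_l$, the event has positive probability only if $S_j\subset\operatorname{span}\{z_l\}$. A fixed nonzero vector of $S_j$ then has a fixed nonzero component in some $S_l$, and $z_l$ must be parallel to it. This also has probability zero.

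**(c)** If (4) is strict, compactness of the set of normalized relations gives (3) for large $\beta$.

Conversely, let $\beta_\star<\infty$. Then (4) holds by (b), so the subspaces intersect pairwise trivially. Suppose a nonzero relation gives equality in (4). Then $w_i\ne0$. Also $w_j\ne0$, since otherwise equality in the triangle inequality would make another nonzero $w_l$ parallel to $w_i$. Now $\|w_i+w_j\|\le\|w_i\|$ gives $\langle w_i,w_j\rangle<0$. By (a), no $\beta$ is safe, a contradiction. $\square$

### A.2 Proof of Proposition 2

There are no false positives because $\beta>\beta_\star$. Take samples $x,x'\in\mathcal R_l$ with $\langle x,x'\rangle\le0$, and let $t=1/(1+\beta^2)$. The point in (2) lies in $S_l$, and its squared norm is at most
$$(1-t)^2+t^2\beta^2=\frac{\beta^2}{1+\beta^2}\le r^2.$$
It therefore belongs to $\operatorname{conv}(X)$. $\square$

## B Proof of Theorem 3

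**Obstructions in (a).** By (4), the subspaces of a separable arrangement intersect pairwise trivially, so $n\ge2d$. Also by (4), the three terms of a relation supported on three subspaces have equal norms.

Let $n=2d$. Then $\mathbb R^n=S_1\oplus S_2$, and each $S_l$ with $l\ge3$ is a graph $\{u+O_lu:u\in S_1\}$ of a linear map $O_l:S_1\to S_2$. The relations among $S_1,S_2,S_l$ give
$$\|O_lu\|=\|u\|=\|u+O_lu\|.$$
For $l\ne m$, the relations among $S_2,S_l,S_m$ then give $\|O_lu-O_mu\|=\|u\|$. Hence $\langle O_lu,O_mu\rangle=\|u\|^2/2$, and
$$\Big\|\sum_{l\ge3}c_lO_lu\Big\|^2=\frac12\Big(\sum_l c_l^2+\big(\sum_l c_l\big)^2\Big)\|u\|^2.$$
The maps $O_l$ thus span a $(k-2)$-dimensional space of multiples of isometries, and $k-2\le\rho(d)$.

**Construction in (a).** We recall the construction from [16, 10]. Let $\mathcal H$ be a $\rho(d)$-dimensional space of multiples of orthogonal matrices. Give it the Euclidean norm defined by $A^TA=|A|^2I$. For $v=(t,A)\in\mathbb R\oplus\mathcal H$, the symmetric traceless matrix
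$$\Gamma(v)=\begin{pmatrix}tI&A\\A^T&-tI\end{pmatrix}$$
satisfies $\Gamma(v)^2=|v|^2I$.

Since $k\le\rho(d)+2$, there are unit vectors $v_1,\dots,v_k$ forming a regular simplex. The matrices $P_l=(I+\Gamma(v_l))/2$ are projections of rank $d$, and
$$P_lP_jP_l=\tfrac12(1+\langle v_l,v_j\rangle)P_l.$$
So $I-P_j$ multiplies the length of every vector of every $S_l$, $l\ne j$, by the same positive constant. Applying $I-P_j$ to a relation and using the triangle inequality gives (4).

**Obstruction in (b).** If $n<3d$, three of the subspaces have a nonzero relation. Let $i$ index its longest term and $j$ one of the other two. Then (4) is not strict, and Proposition 1(c) applies.

**Construction in (b).** Start from the arrangement just constructed. Let $E$ be the set of relations satisfying $\|w_i\|=1=\sum_{l\ne i,j}\|w_l\|$ for some $i\ne j$. For such a relation, equality in the triangle inequality gives
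$$(I-P_j)w_l=-\|w_l\|\,(I-P_j)w_i\qquad(l\ne i,j).$$
So $w$ is determined by $w_i$ and by $k-2$ norms that sum to one. Hence $E$ is a semialgebraic set of dimension at most $(d-1)+(k-3)$.

Choose linear isometries $V_l:S_l\to\mathbb R^{d+k}$, and set
$$S_l'=\{(u,V_lu):u\in S_l\}\subset\mathbb R^{3d+k}.$$
All lengths are multiplied by $\sqrt2$. The new relations correspond to the old relations that satisfy $\sum_l V_lw_l=0$.

Fix $w\in E$. Given the other isometries, this equation prescribes $V_iw_i$ on a sphere of dimension $d+k-1$. So it defines a set of tuples $(V_l)$ of codimension at least $d+k-1$, which exceeds $\dim E$. A generic tuple therefore satisfies it for no $w\in E$, and (4) is strict for the new arrangement.

Strictness is an open condition, since a limit of normalized relations violating it also violates it.

**Arbitrary $d$.** Round $d$ up to a multiple $d'$ of $2^k$, so that $\rho(d')\ge k$. Apply the constructions in dimension $d'$, and pass to $d$-dimensional subspaces. This only removes relations. $\square$

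## C Details on Rings and Caps

### C.1 Proof of Lemma 4

Let $C\subset\mathcal S^{n-1}$ be closed and nonempty, and put $\omega=\mathbb E\max_{x\in C}\langle h,x\rangle$ for a standard Gaussian vector $h$. Gordon's theorem, in the form of [11, Theorem 9.21], implies the following. A uniform subspace of codimension $m$ meets $C$ with probability at most $e^{-t^2/2}$ whenever $\omega\le\sqrt m-1-t$.

Take $m=n-d_l$ and $t=\epsilon\sqrt n\ge1$. If instead $\omega>\sqrt m-1-t$, we use Gaussian concentration. With probability at least $1-2e^{-t^2/2}$,
$$\max_{x\in C}\Big\langle \frac h{\|h\|},x\Big\rangle\ge\frac{\sqrt m-1-2t}{\sqrt n+t}\ge\sqrt{m/n}-4\epsilon.$$
In both cases,
$$\mathbb P(\mathcal R_l\text{ meets }C)\le\mathbb P(\mathcal C_l\text{ meets }C)+2e^{-\epsilon^2n/2}.$$

Now replace the rings by caps one at a time. At step $l$, condition on the other $k-1$ factors. Let $C$ be the set of points that can be completed to a tuple in $\mathcal B$ using those factors. It is closed by compactness. Applying the last inequality and summing the $k$ errors proves the lemma. $\square$

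### C.2 Proof of Theorem 5

**Every tuple is close to $\mathcal G$.** Fix $\eta>0$, and let $\mathcal B$ consist of the tuples whose Gram matrix is at distance at least $\eta$ from $\mathcal G$.

For small $\epsilon$, caps whose axes satisfy $|\langle g_l,g_m\rangle|\le\epsilon$ for $l\ne m$ contain no such tuple once $n$ is large. This follows by compactness, because the axes and the tuple together lie in a copy of $\mathbb R^{2k}$. The axes satisfy this bound with probability tending to one, so Lemma 4 applies.

**Every point of $\mathcal G$ is nearly realized.** Since $\mathcal G$ is compact, it suffices to treat one tuple $(\xi_l)$. Work in $\mathbb R^{3k}$, and rotate each $e_l$ toward $e_{2k+l}$ until $\langle\xi_l,e_l\rangle=\cos\alpha_l$. The vectors $e_1,\dots,e_k$ remain orthonormal. We can then write
$$\xi_l=\cos\alpha_l\,e_l+\sin\alpha_l\Big(\sum_{m\ne l}B_{lm}e_m+h_l\Big),\qquad\sum_{m\ne l}B_{lm}^2+\|h_l\|^2=1,$$
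where each $h_l$ is orthogonal to $e_1,\dots,e_k$.

Set
$$L_l=\frac{P_l-\sin^2\alpha_l\,I}{\sin\alpha_l\cos\alpha_l},\qquad\text{so that}\qquad\frac{P_l}{\sin\alpha_l}=\cos\alpha_l\,L_l+\sin\alpha_l\,I.\tag{7}$$
Call a word $\sigma=l_1\cdots l_p$ *reduced* if adjacent letters differ, and write $L_\sigma=L_{l_1}\cdots L_{l_p}$. Asymptotic freeness [21, 6] states that $\frac1n\operatorname{tr}L_\sigma\to0$ in probability for every nonempty reduced word.

We have $L_l^2=I+c_lL_l$ for a constant $c_l$. Cancelling common first letters with this identity gives
$$\tfrac1n\operatorname{tr}(L_\sigma^TL_{\sigma'})\to\mathbf 1_{\sigma=\sigma'}$$
for all reduced $\sigma,\sigma'$.

Fix an integer $J$. Let $V_0,\dots,V_J:\mathbb R^{3k}\to\mathbb R^n$ be uniform isometric embeddings, independent of each other and of the subspaces. The operators $L_\sigma$ have norms bounded uniformly in $n$, so concentration on the sphere gives
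$$\langle L_\sigma V_ih,\ L_{\sigma'}V_{i'}h'\rangle\to\mathbf 1_{\sigma=\sigma'}\mathbf 1_{i=i'}\langle h,h'\rangle\tag{8}$$
in probability. Define, recursively,
$$u_l^0=V_0e_l,\qquad g_l^j=L_lu_l^j,\qquad u_l^j=\sum_{m\ne l}B_{lm}g_m^{j-1}+V_jh_l\quad(1\le j\le J).$$

By induction, $g_l^j$ is a sum of terms $L_\sigma V_ih$ in which $\sigma$ is reduced, starts with $l$, and has length $j-i+1\ge1$. By (8), the $g_l^j$ are asymptotically orthogonal to each other and to the ranges of the $V_i$. Again by (8), $g_l^j$ and $u_l^j$ have the same limiting norm, and this norm is $1$ by induction.

Consequently, the linear map $T$ given by
$$Te_l=\frac1{\sqrt J}\sum_{j=1}^Jg_l^j,\qquad Th=\frac1{\sqrt J}\sum_{j=1}^JV_jh\quad(h\perp e_1,\dots,e_k)$$
is asymptotically an isometry. Put
$$x_l=\frac1{\sqrt J\sin\alpha_l}\sum_{j=1}^JP_lu_l^j\in S_l.$$
By (7), the difference from $T\xi_l$ telescopes:
$$x_l-T\xi_l=\frac{\sin\alpha_l}{\sqrt J}\sum_{m\ne l}B_{lm}(g_m^0-g_m^J).$$
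Its norm is at most $\sqrt{2/J}+o(1)$ in probability. Taking $J$ large and normalizing the $x_l$ completes the proof. $\square$

## D Details on the Random Thresholds

### D.1 Proof of Theorem 6

Extend the weights by $a_l=-1$ for $l>s$, and put
$$\psi_l=\alpha+\arcsin(a_l\sin\phi)\in[0,2\alpha].$$
The expression minimized in (5) is $f(\phi)=\sum_l\sin^2\psi_l$, and
$$\sin(\psi_l-\alpha)=a_l\sin\phi.\tag{9}$$

**(a)** Let $\mathcal B$ be the set of tuples $(x_l)$ for which there are $r_l\ge0$ and a permutation $\pi$ with
$$\sum_l r_l=1,\qquad\sum_l r_lx_l=0,\qquad\sum_l a_lr_{\pi(l)}\ge0.$$
This set is closed, and the conclusion fails only if the rings meet it. We show that, for small $\epsilon$, the caps of Lemma 4 miss $\mathcal B$ whenever $|\langle g_l,g_m\rangle|\le\epsilon$ for all $l\ne m$. This event is invariant under relabeling, so we may take $\pi$ to be the identity.

Let $\phi$ attain the value $\Phi=\Phi_k(\alpha;a)<1$, and set $y=\sum_l\sin\psi_l\,g_l$. The sum has a bounded number of nonzero terms, because for $k=\infty$ we have $\psi_l=0$ whenever $l>s$. Thus, uniformly in $l$,
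$$\|y\|^2=\Phi+O(\epsilon),\qquad\langle y,g_l\rangle=\sin\psi_l+O(\epsilon).$$

For large $n$, every $x\in\mathcal C_l$ satisfies $\langle x,g_l\rangle\ge\cos\alpha-5\epsilon$. Split $x$ and $y$ along $g_l$ and its orthogonal complement. Then
$$\begin{aligned}\langle y,x\rangle&\ge\sin\psi_l\cos\alpha-\sin\alpha\sqrt{\Phi-\sin^2\psi_l}-O(\sqrt\epsilon)\\&\ge\sin(\psi_l-\alpha)+\tfrac12(1-\Phi)\sin\alpha-O(\sqrt\epsilon).\end{aligned}$$
By (9), this exceeds $a_l\sin\phi$ when $\epsilon$ is a small enough constant.

Pairing $y$ with $\sum_l r_lx_l=0$ now gives $\sin\phi\sum_l a_lr_l<0$. This contradicts $\sum_l a_lr_l\ge0$, so the caps miss $\mathcal B$.

Each pair of axes violates the inner product bound with probability at most $2e^{-\epsilon^2n/2}$. By Lemma 4, the conclusion fails with probability at most $(k^2+2k)e^{-\epsilon^2n/2}$, where $k$ is now the actual number of subspaces. This proves both assertions in (a).

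**(b)** The minimizers in (5) tend to $\alpha$ as $k\to\infty$, so $\Phi_k\to\Phi_\infty$. By discarding subspaces, we may therefore assume that $k$ is fixed. Note that $k\sin^2\alpha=f(0)>1$.

Let $a'$ be obtained by multiplying $a_1,\dots,a_s$ by $1-\eta$, keeping $a'_l=-1$ for $l>s$. Choose $\eta>0$ so small that $\Phi_k(\alpha;a')>1$. The function $\Phi_k(\cdot\,;a')$ is continuous and tends to $0$ at $0$. So there is $\alpha_0\in(0,\alpha)$ with $\Phi_k(\alpha_0;a')=1$. For the rest of the proof, define $\psi_l$ and $f$ using $\alpha_0$ and $a'$.

*A relation among caps.* Differentiating gives
$$f'(\phi)=2\cos\phi\sum_l a'_lr_l,\qquad\text{where}\quad r_l=\frac{\sin\psi_l\cos\psi_l}{\cos(\psi_l-\alpha_0)}.\tag{10}$$
At $\phi=\alpha_0$ we have $r_l=0$ for $l>s$, so $f'(\alpha_0)>0$. Hence a minimizer $\phi$ lies in $[0,\alpha_0)$. At this minimizer all $\psi_l$ lie in $(0,\pi/2)$, all $r_l$ are positive, and the optimality conditions read
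$$\sum_l a'_lr_l\ge0,\qquad\sin\phi\sum_l a'_lr_l=0.\tag{11}$$

Since $f(\phi)=1$, the vector $y=\sum_l\sin\psi_l\,e_l$ has unit length. Define unit vectors
$$\xi_l=\cos\alpha_0\,e_l-\sin\alpha_0\,\frac{y-\sin\psi_l\,e_l}{\cos\psi_l}=\frac{\cos(\psi_l-\alpha_0)\,e_l-\sin\alpha_0\,y}{\cos\psi_l}.$$
Their Gram matrix belongs to $\mathcal G(\alpha_0,\dots,\alpha_0)$.

The second expression shows that $r_l\xi_l$ equals $\sin\psi_l\,e_l$ minus a multiple of $y$. Hence $\sum_l r_l\xi_l$ is a multiple of $y$. The first expression and (9) give $\langle y,\xi_l\rangle=a'_l\sin\phi$. By (11), it follows that
$$\sum_l r_l\xi_l=0.$$
We also have two strict inequalities:
$$\sum_l a_lr_l\ge\eta a_1r_1>0,\qquad\langle\xi_1,\xi_2\rangle<0.\tag{12}$$
The first follows from (11). For the second, use the second expression for $\xi_2$, together with $\langle\xi_1,e_2\rangle<0$ and $\langle\xi_1,y\rangle\ge0$.

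*Transfer to the rings.* Write $S_l$ as the range of an $n\times d$ standard Gaussian matrix $G_l$. Apply Theorem 5 to the spans of the first $\lfloor n\sin^2\alpha_0\rfloor$ columns. For any $\delta>0$, with probability tending to one, we obtain $x_l\in\mathcal R_l$ such that
$$|\langle x_1,x_2\rangle-\langle\xi_1,\xi_2\rangle|\le\delta,\qquad\|z\|\le\delta,\quad\text{where }z=\sum_l r_lx_l.$$

Recall that $kd/n\to k\sin^2\alpha>1$. By the Gaussian singular value bounds of [7], with probability tending to one, the matrix $[G_1,\dots,G_k]$ has $n$-th singular value at least $c\sqrt n$, and $\|G_l\|\le3\sqrt n$ for all $l$. Here $c>0$ does not depend on $\delta$.

Thus $z=\sum_l v_l$ with $v_l\in S_l$ and $\|v_l\|\le3\delta/c$. The vectors $w_l=r_lx_l-v_l$ form an exact relation. For small $\delta$, it has both required properties by (12). $\square$

### D.2 Proof of Theorem 7

For $0<p\le q$, let $M(p,q)$ be the minimum over $\phi\in[0,\alpha]$ of
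$$p\sin^2(\alpha+\phi)+q\sin^2(\alpha-\phi)=\tfrac12\big[(p+q)(1-\cos2\alpha\cos2\phi)-(q-p)\sin2\alpha\sin2\phi\big].$$
The unconstrained minimizer satisfies $\tan2\phi=\frac{q-p}{q+p}\tan2\alpha$, so it lies in $[0,\alpha]$. Therefore
$$M(p,q)=\tfrac12\Big(p+q-\sqrt{(p+q)^2-4pq\sin^22\alpha}\Big).$$
For $z\le(p+q)/2$, it follows that
$$M(p,q)-z\quad\text{has the sign of}\quad pq\sin^22\alpha-z(p+q-z).\tag{13}$$

**Finite $k$.** We have $\Phi_k(\alpha;1,0)=\sin^2\alpha+M(1,k-2)$. Apply (13) with $z=\cos^2\alpha$. It shows that $\Phi_k(\alpha;1,0)-1$ has the sign of
$$(4k-9)\sin^2\alpha-(k-2),$$
which is the sign of $4-\frac1{k-2}-\kappa$. Part (a) follows from Theorem 6(b) and Proposition 1(b).

In part (b), $\Phi_k(\alpha;1,0)<1$, so $\bar\beta_k$ is finite by continuity. For $\beta>\bar\beta_k$, monotonicity gives $\Phi_k(\alpha;1,1/\beta)<1$. By Theorem 6(a) and Proposition 1(a), such a $\beta$ is safe with probability tending to one.

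Now let $1<\beta<\beta'<\bar\beta_k$, and write $f_\beta,f_{\beta'}$ for the corresponding functions minimized in (5). For $\phi>0$ we have $f_\beta(\phi)>f_{\beta'}(\phi)\ge1$. At $\phi=0$, both functions equal $k/\kappa\ge1$.

If $k=\kappa$, then $k\ge4$ because $\kappa>3$. In that case (10) gives
$$f_{\beta'}'(0)=\big(1+1/\beta'-(k-2)\big)\sin2\alpha<0,$$
contradicting $f_{\beta'}\ge1$. So $k/\kappa>1$, and $\Phi_k(\alpha;1,1/\beta)>1$. By Theorem 6(b) and Proposition 1(a), $\beta$ is unsafe with probability tending to one. This proves $\beta_\star\to\bar\beta_k$.

The same argument, together with continuity, shows that $\bar\beta_k=1$ exactly when $\Phi_k(\alpha;1,1)\le1$. For $k\ge4$, this is the stated condition, by (13) with $(p,q,z)=(2,k-2,1)$. For $k=3$, the stated condition always holds, and $f_\beta(0)=3/\kappa<1$ gives $\bar\beta_3=1$.

**The case $k=\infty$.** For $\theta\in[0,1]$,
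$$\Phi_\infty(\alpha;1,\theta)=\sin^22\alpha+\sin^2\big(\alpha+\arcsin(\theta\sin\alpha)\big).$$
Both angles lie in $(0,\pi/2)$. Hence $\Phi_\infty-1$ has the sign of $3\alpha+\arcsin(\theta\sin\alpha)-\pi/2$, which is the sign of $\theta\sin\alpha-\cos3\alpha$.

All assertions now follow from Theorem 6, Proposition 1, and the identities
$$\cos3\alpha=(1-4/\kappa)\cos\alpha,\qquad\tan\alpha=(\kappa-1)^{-1/2}.$$
The two thresholds are $\alpha=\pi/6$ and $\alpha=\pi/8$, that is, $\kappa=4$ and $\kappa=4+2\sqrt2$. $\square$

### D.3 Proof of Corollary 8

By the block null space property [20], uniform recovery of order $s$ holds if and only if
$$\sum_{l\in T}\|w_l\|<\sum_{l\notin T}\|w_l\|$$
for every nonzero relation and every set $T$ of size $s$. Apply Theorem 6 with $a=(1,\dots,1)$.

For finite $k$, we have $\Phi_k=M(s,k-s)$. By (13), $\Phi_k-1$ has the sign of $s(k-s)\sin^22\alpha-(k-1)$. For $k=\infty$, we have $\Phi_\infty=s\sin^22\alpha$. Substituting $\sin^22\alpha=\frac4\kappa(1-\frac1\kappa)$ gives (6). $\square$
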